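# Sharp critical dimension for inference on a linear functional in error-in-operator model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the error-in-operator model one observes $z=Ax+\varepsilon$ and $\hat A=A+\mu^{-1}W$, where the $q\times p$ matrix $A$ is unknown and the noises are standard Gaussian. Without an operator penalty, the available Laplace and likelihood expansions need at least $pq\lesssim\mu^2n$, where $n=\lambda_{\min}(A^\top A)$. This paper locates the exact point at which root-$n$ inference on a linear functional $a^\top x$ breaks down. We assume that $p\le q\asymp p\to\infty$, that all eigenvalues of $\mathbb F=\mu^2A^\top A$ are of order $p$, and that $\|x\|\lesssim\mu$. The answer depends on
$$\Lambda=\operatorname{tr}\mathbb F^{-1}+\sqrt{(q-p)\operatorname{tr}\mathbb F^{-2}} .$$
If $\Lambda$ is bounded by a constant below one, total least squares is asymptotically normal with an explicit and estimable variance. This variance is the exact asymptotic minimax bound over parameters with nearly the same signal and spectral profile. If $\Lambda\ge1$, every estimator loses a power of $p$ over such a class, although a polynomial rate remains attainable. No prior can then give credible intervals of root-$n$ length with uniform coverage. For classes of well conditioned operators, the threshold is $\mu^2n=p+\sqrt{p(q-p)}$.

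*AMS Subject Classification:* Primary 62C20. Secondary 62F15, 62F25, 60B20.

## 1 Introduction

A Gaussian approximation of a posterior or of an estimator is valid only while the parameter dimension stays below some *critical dimension*. Spokoiny (2023) asked how far this restriction can be relaxed when the target is low dimensional and only the nuisance parameter is large. For general smooth posteriors, recent bounds can be found in Katsevich and Spokoiny (2025) and Katsevich and Katsevich (2026). Such results describe the range of a particular approximation. They do not say whether root-$n$ inference remains possible outside this range by other means. This paper answers that question for the main example of Spokoiny (2023), with a scalar target and proportional dimensions.

### Motivation: a noisy operator

Suppose that we observe
$$z=Ax+\varepsilon\in\mathbb R^q,\qquad \hat A=A+\mu^{-1}W\in\mathbb R^{q\times p}.\tag{1.1}$$
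The entries of $\varepsilon$ and $W$ are independent standard normal, and $\mu$ is known. The target is $\theta=a^\top x$ for a given unit vector $a$. The operator and the rest of the signal are nuisance parameters. The value $n=\lambda_{\min}(A^\top A)$ serves as the effective sample size.

Hoffmann and Reiss (2008) and Trabs (2018) obtained convergence rates under smoothness assumptions. Magra and van der Vaart (2026) proved a Bernstein–von Mises theorem for a parametric operator. Dang, Patil and Rinaldo (2026) studied prediction rates with noisy covariates.

For an unpenalized operator, Spokoiny (2023) needs $pq\ll\mu^2n$ for posterior concentration. The Laplace approximation of the marginal posterior of $x$ needs $(pq)^2\ll\mu^2n$, up to a factor depending on its effective dimension. The likelihood expansions of Spokoiny (2025) need $pq\lesssim\mu^2n$ in the same situation.

The case of a fixed $p$ is classical. Gleser (1981) proved asymptotic normality of total least squares (TLS). Nussbaum (1984) gave a minimax bound. Bickel and Ritov (1987) found the information bound for i.i.d. rows with an unknown law. The same experiment arises in regression with many instruments; see Bekker (1994), Chioda and Jansson (2009), and Mikusheva and Sun (2022).

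### Contribution of this paper

We consider the regime $p\le q\asymp p\asymp\mu^2n$, with a well conditioned $A$ and $\|x\|\lesssim\mu$. Here $\|\hat A-A\|\asymp\|A\|$ and $pq\asymp(\mu^2n)^2$. There are three main results.

1. For $\Lambda$ bounded by a constant below one, TLS gives asymptotically exact confidence intervals of root-$n$ length (Theorem 2.1).
2. In that case its variance is asymptotically minimax, including the constant, over parameters with nearly the same signal and spectral profile (Theorem 2.2).
3. For $\Lambda\ge1$, the minimax error over such a class exceeds the root-$n$ rate by a power of $p$ (Theorem 2.3).

The condition $\Lambda<1$ makes the smallest singular value of the data matrix separate from the others. This is a transition of the kind found by Baik, Ben Arous and Péché (2005). Related separation conditions are used as sufficient conditions for subspace estimation by Vallet, Loubaton and Mestre (2012). Theorem 2.1 relies on standard tools for such matrices; see Dozier and Silverstein (2007) and Hachem et al. (2013).

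The main novelty is in the two lower bounds, which show that separation limits every procedure. They rest on Proposition 3.2. It reduces a mixture over all singular vectors of the operator to a one dimensional Gaussian shift, without evaluating the mixing integral. Its proof uses infinitesimal rotations in the spirit of Mermin and Wagner (1966), and a small perturbation of the noise level in the spirit of Montanari (2008). The least favorable direction comes from rational approximation, which plays the role that polynomial approximation has in Lepski, Nemirovski and Spokoiny (1999).

Several issues remain open. The results are asymptotic and concern Gaussian noise and $q\asymp p$. We do not find the exact rate exponent for $\Lambda\ge1$. For $\Lambda<1$, we do not construct a prior whose marginal posterior attains the efficiency bound.

### Organization of the paper

Section 2 states the results. Section 3 proves the Gaussian approximation of the mixture, and Section 4 derives the lower bounds. Appendix A contains the resolvent bounds. Appendix B studies TLS.

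## 2 Inference on a scalar target

### 2.1 Setup and conditions

Replacing $(A,x)$ by $(\mu A,x/\mu)$, we assume $\mu=1$ everywhere except in Section 2.5. Put
$$\mathbb F=A^\top A,\qquad \Lambda=\operatorname{tr}\mathbb F^{-1}+\sqrt{(q-p)\operatorname{tr}\mathbb F^{-2}} .$$
We use one condition, with a fixed $K\ge1$.

**$(\mathcal A)$** *It holds $p\le q\le Kp$, $\;K^{-1}p\,I\le\mathbb F\le Kp\,I$, and $\|x\|\le K$.*

Limits are taken as $p\to\infty$ along arbitrary sequences $(q,A,x,a)$ obeying the stated conditions. All statements are therefore uniform. In this normalization, the root-$n$ rate is $p^{-1/2}$.

### 2.2 Gaussian limit below the threshold

Let $\mathbb X=[\hat A,z]$. Denote by $\lambda_1\ge\dots\ge\lambda_{p+1}$ and $\tilde v_1,\dots,\tilde v_{p+1}$ the eigenvalues and unit eigenvectors of $\mathbb X^\top\mathbb X$. The TLS estimator $\tilde x$ is defined by $\tilde v_{p+1}\propto(-\tilde x,1)$, and $\tilde\theta=a^\top\tilde x$. For $\Lambda<1$, define
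$$\mathbb V=(1+\|x\|^2)\,
\frac{(1-\operatorname{tr}\mathbb F^{-1})\,a^\top\mathbb F^{-1}a+(q-p)\,a^\top\mathbb F^{-1}(I+xx^\top)^{-1}\mathbb F^{-1}a}
{(1-\operatorname{tr}\mathbb F^{-1})^2-(q-p)\operatorname{tr}\mathbb F^{-2}} .$$
With $\chi_j=\lambda_j/(\lambda_j-\lambda_{p+1})^2$, its estimate is
$$\tilde{\mathbb V}=\frac{1+\|\tilde x\|^2}{1+\sum_{j\le p}\chi_j}\;\sum_{j\le p}\chi_j\,\big\langle\tilde v_j,(a,\tilde\theta)\big\rangle^2 .$$

**Theorem 2.1.** *Assume $(\mathcal A)$ and $\Lambda\le1-\rho$ for a fixed $\rho>0$. Then $\mathbb V\asymp p^{-1}$ and*
$$\mathbb V^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,1),\qquad \tilde{\mathbb V}/\mathbb V\xrightarrow{\mathbb P}1 .$$

The proof is in Appendix B. Dropping the traces in $\mathbb V$ gives the classical variance for a fixed $p$. For $q=p$, it holds $\tilde x=\hat A^{-1}z$ and $\Lambda=\|A^{-1}\|_{\rm Fr}^2$, and the classical variance is multiplied by $1/(1-\Lambda)$.

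### 2.3 Efficiency bound

The operator cannot be estimated consistently in this regime, so we localize only its spectral characteristics. Define
$$J=(I+xx^\top)^{1/2},\qquad B=p^{-1/2}AJ,\qquad \Sigma=B^\top B,\qquad e=Ja/\|Ja\| .$$
Let $(s_j,u_j)$ be the eigenpairs of $\Sigma$. The *spectral profile* is the pair of probability measures
$$\nu=\frac1p\sum_j\delta_{s_j},\qquad \nu_e=\sum_j(e^\top u_j)^2\,\delta_{s_j}.$$
We call $(e^\top u_j)^2$ the *weight* of $s_j$. For $0<\epsilon\le1/(2K)$, let $\mathcal U_\epsilon$ be the set of all $(A',x')$ such that
$$\|x'-x\|\le\epsilon,\qquad \operatorname{spec}\Sigma'\subset\operatorname{spec}\Sigma+[-\epsilon,\epsilon],\qquad W_1(\nu',\nu)\vee W_1(\nu'_{e'},\nu_e)\le\epsilon .$$
Here $W_1$ is the Wasserstein distance, and primes mark the objects built from $(A',x')$.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1 and fix $\epsilon$. Let the loss $\ell$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then, with $\xi\sim\mathcal N(0,1)$,*
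$$\liminf_{p\to\infty}\;\inf_{\hat\theta}\;\sup_{(A',x')\in\mathcal U_\epsilon}\mathbb E_{A',x'}\,\ell\big(\mathbb V^{-1/2}(\hat\theta-a^\top x')\big)\ \ge\ \mathbb E\,\ell(\xi).$$
*The infimum is over all estimators, which may depend on $(A,x)$.*

By (3.2) below, $\Lambda$ and $p\mathbb V$ vary by $O(\epsilon)+o(1)$ on $\mathcal U_\epsilon$ for small $\epsilon$. Theorem 2.1 therefore shows that TLS attains this bound as $\epsilon\to0$.

### 2.4 Beyond the threshold

**Theorem 2.3.** *Assume $(\mathcal A)$ and $\Lambda\ge1$, and fix $\epsilon$. There is $c=c(K,\epsilon)>0$ such that*
$$\inf_{\hat\theta}\;\sup_{(A',x')\in\mathcal U_\epsilon}\mathbb P_{A',x'}\big(|\hat\theta-a^\top x'|>p^{-1/2+c}\big)\to1 .$$

Apply this to the midpoint of any data-driven interval $\mathcal E$. It gives
$$\inf_{\mathcal U_\epsilon}\ \mathbb P_{A',x'}\big(a^\top x'\in\mathcal E,\ |\mathcal E|\le p^{-1/2+c}\big)\to0 .$$
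Thus, for any prior, credible intervals of root-$n$ length have vanishing worst case coverage. The target nevertheless remains estimable.

**Proposition 2.4.** *Under $(\mathcal A)$, there is an estimator, tuned only by $K$, with $\mathbb E(\hat\theta-\theta)^2\le Cp^{-c'}$. The constants $C,c'>0$ depend only on $K$.*

*Proof.* We use the complex noise device of Stefanski (1989). Let $W'$ be an independent copy of $W$ and $\breve A=p^{-1/2}(\hat A+iW')$. Set
$$\hat\theta=\frac1{K\sqrt p}\sum_{j<k}\mathbb E_{W'}\big[a^\top(I-\breve A^\top\breve A/K)^j\breve A^\top z\big].$$
The entries of $W+iW'$ are circularly symmetric. Hence the mean of a polynomial in $\breve A$ is its value at $p^{-1/2}A$, and the bias is at most $K(1-K^{-2})^k$. For $k\le p$, the Gaussian Poincaré inequality bounds the variance by
$$p^{-1}C^k\,\mathbb E\big(1+\|\breve A\|+p^{-1/2}\|z\|\big)^{4k}\le C_1^k/p .$$
Take $k$ equal to a small multiple of $\log p$. ∎

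### 2.5 Critical dimension

We return to a general $\mu$. Fix $K_0>1$ and $r_0>0$, and consider the class
$$\mathcal C=\{(A,x):\ nI\le A^\top A\le K_0nI,\ \|x\|\le r_0\mu\}.$$

**Corollary 2.5.** *Let $p\le q\le Kp$ and*
$$\frac{\mu^2n}{p+\sqrt{p(q-p)}}\to\varsigma\in(0,\infty).$$
*If $\varsigma>1$, the TLS intervals have length $O_{\mathbb P}(n^{-1/2})$ and asymptotically exact coverage, uniformly over $\mathcal C$. If $\varsigma<1$, then for some $c>0$*
$$\inf_{\hat\theta}\sup_{\mathcal C}\mathbb P\big(|\hat\theta-a^\top x|>p^{c}n^{-1/2}\big)\to1 .$$

*Proof.* The maximum of $\Lambda$ over $\mathcal C$ tends to $1/\varsigma$, and $\mu p^{-1/2}\asymp n^{-1/2}$. For $\varsigma>1$, apply Theorem 2.1. For $\varsigma<1$, take $x=0$ and $A^\top A=(1+\delta)nI$ with a small $\delta>0$. Then $\Lambda\ge1$ for large $p$, and $\mathcal U_\epsilon$ lies in the rescaled class $\mathcal C$ for small $\epsilon$. Apply Theorem 2.3. ∎

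## 3 Gaussian approximation of an invariant mixture

Below, $c$ and $C$ depend only on an upper bound for $q/p$ and on positive two-sided bounds for the spectrum of $\Sigma$, unless stated otherwise.

### 3.1 Canonical form

Put $d=(q-p)/p$ and
$$f(w)=\int\frac{\nu(ds)}{s-w},\qquad F(w)=\int\frac{\nu_e(ds)}{s-w},\qquad k_j(w)=\int\frac{s^j\,\nu(ds)}{|s-w|^2}.$$
Define
$$\phi(w)=w(1-f)^2+d(1-f),\qquad \Lambda_\nu(w)=k_1+\sqrt{k_0\,(d+|w|^2k_0)},$$
$$V=\frac{(1-f(0))F(0)+dF'(0)}{(1-f(0))^2-d\,f'(0)}.\tag{3.1}$$
Let $\varkappa=\|Ja\|\sqrt{1+\|x\|^2}$. Since $J-I$ has rank at most one,
$$\Lambda=\Lambda_\nu(0)+o(1),\qquad\text{and}\qquad p\mathbb V=\varkappa^2V+o(1)\ \text{ if }\Lambda\le1-\rho.\tag{3.2}$$

The columns of $O=[I,x]^\top J^{-1}$ and the vector $v=(-x,1)/\sqrt{1+\|x\|^2}$ form an orthonormal basis of $\mathbb R^{p+1}$. Moreover,
$$[A,Ax]=\sqrt p\,BO^\top,\qquad (a,a^\top x)=\|Ja\|\,Oe .$$
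Thus the profile describes the nonzero spectrum of $p^{-1}[A,Ax]^\top[A,Ax]$ and its spectral measure in the direction $(a,a^\top x)$. The second identity also gives
$$v-O\Delta\propto(-x',1)\quad\Longrightarrow\quad a^\top x'-a^\top x=\frac{\|Ja\|\;e^\top\Delta}{(v-O\Delta)_{p+1}} .\tag{3.3}$$

The data are equivalent to $T=p^{-1/2}\mathbb XO$ and $r=\mathbb Xv$. Take a $q\times p$ matrix $B'$ with singular values of order one, a vector $h$, and a scalar $\gamma$ with $|\gamma|\,\|h\|=o(p^{1/4})$. The matrix $\sqrt p\,B'O^\top+\gamma B'hv^\top$ annihilates $v-p^{-1/2}\gamma Oh$. It therefore equals $[A',A'x']$ for some $x'$ with $\|x'-x\|\to0$. The profile of $(A',x')$ is within $o(1)$ of that of $(B',e)$. Under $(A',x')$, with new standard Gaussian $W$ and $\varepsilon$,
$$T=B'+p^{-1/2}W,\qquad r=\gamma B'h+\varepsilon,\qquad \sqrt p\,(a^\top x'-a^\top x)=\varkappa\gamma\,e^\top h+o(1).\tag{3.4}$$

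### 3.2 The resolvent

Let $T=B+p^{-1/2}W$ and $\zeta=t+i\eta$. On $\mathbb R^q\oplus\mathbb R^p$, set
$$H=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad G=(H-\zeta)^{-1},\qquad g_j=p^{-1}\mathbb E\operatorname{tr}G_{jj}.$$
Define $\omega_1=\zeta+g_2$, $\omega_2=\zeta+g_1$, $b_j=\operatorname{Im}\omega_j\ge\eta$, and $w=\omega_1\omega_2$. Let
$$M=\begin{pmatrix}-\omega_1I&B\\B^\top&-\omega_2I\end{pmatrix}^{-1}
=\begin{pmatrix}\omega_2(BB^\top-w)^{-1}&B(\Sigma-w)^{-1}\\(\Sigma-w)^{-1}B^\top&\omega_1(\Sigma-w)^{-1}\end{pmatrix}.$$
Then $\|M\|\le1/\eta$ and
$$\operatorname{Im}M=M^*\operatorname{diag}(b_1I,b_2I)\,M.\tag{3.5}$$
Fix a constant $L\ge\|B\|+\sqrt{q/p}+3$. Then $\|H\|\le L-1$ with probability at least $1-e^{-p/2}$.

**Lemma 3.1.** *Let $|t|\le L$, $p^{-1/20}\le\eta\le1$, and $\beta=\eta^{-4}p^{-1/2}$. For large $p$:*

1. *$\mathbb E|u^\top(G-M)u'|^2\le C\beta^2$ for all fixed unit vectors $u,u'$.*
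2. *$\operatorname{Im}M\ge c\eta I$ and $\int_{-L}^L\operatorname{Im}M\,dt\le CI$.*
3. *$\Lambda_\nu(w)\le1$, $\;|w|\le C$, and $b_1|\omega_2|^2\le Cb_2$.*
4. *$\zeta\omega_1=w(1-f(w))+d+O(\beta/\eta)$ and $\zeta^2=\phi(w)+O(\beta/\eta)$.*

The proof is in Appendix A. In the rest of Sections 3 and 4,
$$\eta=p^{-1/20},\qquad\beta=\eta^6,\qquad\kappa=\eta^{1/3}=p^{-1/60}.$$
A bar denotes the embedding of $\mathbb R^q$ as the first block, or of $\mathbb R^p$ as the second. For $h\in\mathbb R^p$ and $y=Bh$, put
$$S=\bar e^\top M\bar e=\omega_1F(w),\qquad F_h(w)=\bar y^\top M\bar e=e^\top\Sigma(\Sigma-w)^{-1}h .$$
For a function $D$, define
$$\Gamma(D)=\frac1\pi\int_{-L}^L\frac{(\operatorname{Im}D(w))^2}{\operatorname{Im}S}\,dt .$$
Clearly $\Gamma^{1/2}$ obeys the triangle inequality. The Cauchy–Schwarz inequality for $\operatorname{Im}M$ and part 2 of the lemma give $\Gamma(F_e)\le C$. Also $|\operatorname{Im}F_e(w)|\ge c|\operatorname{Im}w|$, because $|w|\le C$. Therefore
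$$|\operatorname{Im}D(w)|\le\delta\,|\operatorname{Im}w|\ \text{ on }\{\Lambda_\nu\le1\}\quad\Longrightarrow\quad\Gamma(D)\le C\delta^2 .\tag{3.6}$$

### 3.3 Reduction to a Gaussian shift

Let $U_1$ be Haar distributed on the orthogonal group of $\mathbb R^q$. Let $U_2$ be independent and Haar distributed on the orthogonal maps of $\mathbb R^p$ that fix $e$. For $\alpha\ge1$, denote by $\mathbb P_\gamma$ the law of
$$T=\alpha U_1BU_2^\top+p^{-1/2}W,\qquad r=\gamma\alpha U_1Bh+\varepsilon .$$
This is a mixture of the models (3.4), with $\alpha U_1BU_2^\top$ and $U_2h$ in place of $B'$ and $h$. These matrices all have the same profile, and $e^\top U_2h=e^\top h$.

**Proposition 3.2.** *Let $N,\gamma_0\ge1$ and $\|h\|\le N$. Suppose that $\|(\alpha^2\Sigma-w)^{-1}h\|\le N$ whenever $1\le\alpha^2\le1+\kappa$ and $\Lambda_\nu(w)\le1$, where $\nu$ refers to $\alpha B$. Then there is $\alpha$ in this range with the following property. For every $\mathcal I>(1+\eta)\Gamma(F_h)$, with $\Gamma$ and $F_h$ computed for $\alpha B$, there is a Markov kernel $\mathsf K$ such that*
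$$\sup_{|\gamma|\le\gamma_0}\operatorname{TV}\big(\mathbb P_\gamma,\ \mathsf K\,\mathcal N(\gamma,\mathcal I^{-1})\big)\le CN\gamma_0\,p^{-1/120}.$$

This explains the threshold. The target moves at speed $e^\top h=F_h(0)$. The information $\Gamma(F_h)$ depends only on the values of $F_h$ on $\{\Lambda_\nu\le1\}$. What matters is whether the origin lies in this set.

For the proof, put $P_t=\pi^{-1}\operatorname{Im}G$. By the spectral theorem,
$$0<P_t\le(\pi\eta)^{-1}I,\qquad\int_{\mathbb R}P_t\,dt=I,\qquad\|(H-t)P_t^{1/2}\|^2\le\eta .$$
The Cauchy–Schwarz inequality gives, for any vectors $u_t$,
$$\Big\|\int P_tu_t\,dt\Big\|^2\le\int u_t^\top P_tu_t\,dt.\tag{3.7}$$
With $Z=[\bar e,\bar r/\|r\|]$, define
$$Q_t=P_t-P_tZ(Z^\top P_tZ)^{-1}Z^\top P_t,\qquad \mathtt q_t=\operatorname{tr}(Q_t)_{11}.$$
Then $Q_tZ=0$, and $Q_t=P_t^{1/2}\Pi P_t^{1/2}$ for an orthogonal projector $\Pi$ of corank two.

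**Lemma 3.3.** *Let $m(T,r)\in\mathbb R^q$ be smooth in $T$. Suppose that $m(U_1TU_2^\top,U_1r)=U_1m(T,r)$ for all orthogonal $U_1,U_2$ with $U_2e=e$. Then, for $r\neq0$,*
$$\int_{\{\mathtt q_t\ge1/\eta\}}\mathtt q_t\;\bar m^\top Q_t\bar m\;dt\le C\eta\,\|\nabla_Tm\|_{\rm Fr}^2 .$$

*Proof.* Let $D_j$ be the square matrix of size $q+p$ whose upper right block is $\nabla_Tm_j$ and whose other blocks vanish. Let $X$ be skew-symmetric with $XZ=0$. Then $X_{11}r=0$ and $X_{22}e=0$. The upper right block of $XH-HX$ is $X_{11}T-TX_{22}$. Differentiating the equivariance relation along $U_i=\exp(sX_{ii})$ gives
$$(X\bar m)_j=\langle D_j,XH-HX\rangle,\qquad j\le q.\tag{3.8}$$

Fix $t$. Let $u=Q_t\bar m$ and $\mathcal R=\bar m^\top Q_t\bar m$, and let $u_j$ be the $j$th column of $Q_t$. Apply (3.8) with $X=u_ju^\top-uu_j^\top$ and sum over $j\le q$. The left side becomes
$$\mathtt q_t\mathcal R-\sum_{j\le q}(u_j^\top\bar m)^2\ \ge\ \mathtt q_t\mathcal R-\|u\|^2\ \ge\ \Big(\mathtt q_t-\frac1{\pi\eta}\Big)\mathcal R .$$

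On the right side, replace $H$ by $H-t$, which leaves the commutator unchanged. Write $u=P_t^{1/2}u'$ and $u_j=P_t^{1/2}u_j'$. Here $\|u'\|^2=\mathcal R$ and $\sum_{j\le q}\|u_j'\|^2=\mathtt q_t$. The commutator has four rank one terms. In each of them, one factor $P_t^{1/2}$ is combined with $H-t$ and the other with $D_j$. Hence the sum is at most $4\sqrt{\eta\,\mathtt q_t\mathcal R\,\mathcal D_t}$, where
$$\mathcal D_t=\sum_{j\le q}\big(\|P_t^{1/2}D_j\|_{\rm Fr}^2+\|D_jP_t^{1/2}\|_{\rm Fr}^2\big).$$
For $\mathtt q_t\ge1/\eta$, this yields $\mathtt q_t\mathcal R\le64\eta\mathcal D_t$. Finally, $\int\mathcal D_t\,dt=2\|\nabla_Tm\|_{\rm Fr}^2$. ∎

*Proof of Proposition 3.2.* We may assume that $p$ is large and $N\gamma_0\le p^{1/120}$.

*Step 1: choice of $\alpha$.* Write $\mathsf B=U_1BU_2^\top$ and $y=U_1Bh$. Let $m$ be the posterior mean of $y$ given $T=\alpha\mathsf B+p^{-1/2}W$ and $r=\gamma y+\varepsilon$. It is smooth and equivariant, and $\nabla_Tm=p\alpha\operatorname{Cov}(y,\mathsf B\mid T,r)$. The Gaussian channel for $\mathsf B$ has signal-to-noise ratio $p\alpha^2$. The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) gives
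$$\frac{\partial}{\partial\alpha^2}\mathbb E\|m\|^2=p\,\mathbb E\|\operatorname{Cov}(y,\mathsf B\mid T,r)\|_{\rm Fr}^2=\frac{\mathbb E\|\nabla_Tm\|_{\rm Fr}^2}{p\alpha^2}.$$
Integrate over $\alpha^2\in[1,1+\kappa]$ and $\gamma^2\in[0,2\gamma_0^2]$, and use $\|m\|\le CN$. Choose $\alpha$ at which the integral over $\gamma^2$ does not exceed its average. From now on, write $B$ for $\alpha B$. This rescales $y$, $m$ and $\gamma$ by bounded factors. Under $\mathbb P_\gamma$ we obtain
$$\int_0^{\gamma_0^2}p^{-1}\mathbb E\|\nabla_Tm\|_{\rm Fr}^2\;d\gamma^2\le CN^2\gamma_0^2/\kappa.\tag{3.9}$$

We use Lemma 3.1 conditionally on $U_1,U_2$. The scalars $\omega_j$, $S$ and $F_h(w)$ do not depend on these matrices. Put
$$\psi_t=\operatorname{Im}F_h(w)/\operatorname{Im}S,\qquad u_t=\bar m-\psi_t\bar e .$$
Since $\psi_t^2\le\bar y^\top(\operatorname{Im}M)\bar y/\operatorname{Im}S$, it holds $|\psi_t|\le CN/\eta$. Let $\hat y$ be the first block of $\int_{-L}^L\psi_tP_t\bar e\,dt$. It depends only on $T$. We show that $m$ is close to $\hat y$.

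Consider the event $\{\|H\|\le L-1,\ \|r\|^2\ge p/2\}$. Its complement has exponentially small probability and contributes negligibly, because $\|m-\hat y\|\le CN/\eta$. On this event, $P_t\ge c\eta I$ for $|t|\le L$, and $\|\int_{|t|>L}P_t\,dt\|\le\eta$. By (3.7) and the definition of $Q_t$,
$$\|m-\hat y\|^2\le CN^2\eta^2+2\int_{-L}^L\bar m^\top Q_t\bar m\,dt+\frac C\eta\int_{-L}^L\|Z^\top P_tu_t\|^2dt.\tag{3.10}$$

*Step 2: the last term.* The vector $Z^\top P_tu_t$ is the conditional mean of $Z^\top P_t(\bar y-\psi_t\bar e)$ given $(T,r)$. By the choice of $\psi_t$, the first coordinate of the latter equals
$$\pi^{-1}\operatorname{Im}\,\bar e^\top(G-M)(\bar y-\psi_t\bar e).$$
Its second moment is at most $C\beta^2N^2/\eta^2$. For the second coordinate, use that $\varepsilon$ is independent of $(T,y)$. On the above event, its second moment is at most $C(1+\gamma^2N^2)N^2/(p\eta^4)$. Hence the last term of (3.10) has mean at most $CN^2\eta$.

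*Step 3: low spectral density.* Suppose that $\operatorname{Im}g_1\le\kappa$, so that $b_2\le2\kappa$. At $U_1=I$ and $U_2=I$,
$$M\bar y=\big(\omega_2B(\Sigma-w)^{-1}h,\ \Sigma(\Sigma-w)^{-1}h\big).$$
Jensen's inequality, $Q_t\le P_t$, (3.5) and Lemma 3.1 give
$$\mathbb E\,\bar m^\top Q_t\bar m\le\mathbb E\,\bar y^\top P_t\bar y\le CN^2\big(b_1|\omega_2|^2+b_2+\beta\big)\le CN^2\kappa .$$

*Step 4: high spectral density.* Suppose that $\operatorname{Im}g_1>\kappa$. It holds $\mathtt q_t\ge\pi^{-1}(\operatorname{Im}\operatorname{tr}G_{11}-2/\eta)$. By Lemma 3.1, $\mathtt q_t\ge p\kappa/4$ outside an event of probability at most $C\beta^2/\kappa^2$. On that exceptional event, use $\bar m^\top Q_t\bar m\le CN^2/\eta$. By Lemma 3.3, the integral of $\mathbb E\,\bar m^\top Q_t\bar m$ over these $t$ is at most
$$\frac{C\eta}{p\kappa}\,\mathbb E\|\nabla_Tm\|_{\rm Fr}^2+CN^2\eta .$$
Combining Steps 2–4 with (3.9), (3.10) and $\eta=\kappa^3$, we get
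$$\int_0^{\gamma_0^2}\mathbb E\|m-\hat y\|^2\,d\gamma^2\le CN^2\gamma_0^2\kappa.\tag{3.11}$$

*Step 5: conclusion.* Regard $\gamma r$ as the value at time $\gamma^2$ of a Brownian motion with drift $y$. In the filtration generated by $T$ and this process, its drift is $m$. By Girsanov's theorem, the Kullback–Leibler divergence of $\mathbb P_\gamma$ from the law of $(T,\gamma\hat y+\varepsilon)$ is at most half of the left side of (3.11). Negative $\gamma$ are covered by changing the sign of $r$. Pinsker's inequality gives the error $CN\gamma_0\kappa^{1/2}$.

By (3.7), $\|\hat y\|^2\le\int_{-L}^L\psi_t^2\,\bar e^\top P_t\bar e\,dt$. By Lemma 3.1, this integral differs from $\Gamma(F_h)$ by at most $C(\beta/\eta)\Gamma(F_h)$ in $L^1$. Hence $\|\hat y\|^2>\mathcal I$ with probability at most $C\beta/\eta^2$. Reset $\hat y=0$ on that event.

Given $\xi\sim\mathcal N(\gamma,\mathcal I^{-1})$, let $\mathsf K$ draw $T$ from its marginal law and then draw $r\sim\mathcal N(\xi\hat y,\ I-\hat y\hat y^\top/\mathcal I)$. The output has the law of $(T,\gamma\hat y+\varepsilon)$. ∎

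## 4 Least favorable directions

### 4.1 Planting a rational function

Fix a profile, a number $\delta\in(0,1)$, and a real rational function
$$R(w)=\sum_{i\le k}\frac{c_i}{\tau_i-w},\qquad k=o(p),$$
with distinct positive poles. Replace the $k$ eigenvalues of least weight by $\tau_1,\dots,\tau_k$. Give each new eigenvalue the weight $\delta/k$, and rescale the other weights to total $1-\delta$. This moves the profile by $O(\delta)+o(1)$.

Choose $B'$ with the new profile. Let $u_i$ be the corresponding eigenvectors, with $e^\top u_i=\sqrt{\delta/k}$. Set
$$h=\sqrt{k/\delta}\;\sum_{i\le k}c_i\tau_i^{-1}u_i .$$
Then, for the matrix $\alpha B'$,
$$F_h(w)=R(w/\alpha^2),\qquad e^\top h=R(0).\tag{4.1}$$

### 4.2 Proof of Theorem 2.3

Fix a small $\delta=\delta(K,\epsilon)$. Constants in this proof may depend on it. Multiply $\Sigma$ by $1-\delta$, and let $s_*$ be its new smallest eigenvalue. Define $\delta_1$ by $(1+5\delta_1)^2=1+\delta/2$. For $k=\lceil c_1\log p\rceil$, plant the function
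$$R(w)=\prod_{i\le k}\frac{\tau_i}{\tau_i-w},\qquad\tau_i=s_*(1+\delta_1i/k).$$
Then $R(0)=1$. The bound $(i-1)!\,(k-i)!\ge2^{1-k}(k-1)!$ shows that the residues satisfy $|c_i|\le C^k$. Hence $\|h\|\le C^k$ with a larger $C$.

Let $\nu$ refer to $\alpha B'$, with $1\le\alpha^2\le1+\kappa$. It is supported on $[s_*,\infty)$. By (3.2), $\Lambda_\nu(0)>1+\delta/2$ for large $p$.

Suppose that $|w-s_*|\le(1+5\delta_1)s_*$. Then $|s-w|\le(1+5\delta_1)s$ for all $s\ge s_*$, and so
$$\Lambda_\nu(w)\ge k_1(w)+\sqrt{d\,k_0(w)}\ge\frac{\Lambda_\nu(0)}{(1+5\delta_1)^2}>1 .$$
Thus the set $\{\Lambda_\nu\le1\}$ avoids this disc. For large $p$, it holds $s_*\le\alpha^2\tau_i\le(1+2\delta_1)s_*$. On $\{\Lambda_\nu\le1\}$ we therefore have
$$\Big|\frac{\alpha^2\tau_i}{\alpha^2\tau_i-w}\Big|\le\varrho=\frac{1+2\delta_1}{1+3\delta_1}<1 .$$
In particular, Proposition 3.2 applies with $N=C^k$. Telescoping the difference between the product and its conjugate gives $|\operatorname{Im}F_h(w)|\le Ck\varrho^k|\operatorname{Im}w|$. By (3.6),
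$$\Gamma(F_h)\le Ck^2\varrho^{2k}.$$

Choose $c_1$ so small that $N\le p^{1/400}$. Then choose $c\le1/800$ so small that $\gamma_0=p^{2c}\le\varrho^{-k/2}$. It follows that $N\gamma_0p^{-1/120}\to0$ and $\gamma_0^2\,\Gamma(F_h)\to0$. Proposition 3.2 yields
$$\sup_{|\gamma|\le\gamma_0}\operatorname{TV}(\mathbb P_\gamma,\mathbb P_0)\to0 .$$

All components of these mixtures lie in $\mathcal U_\epsilon$. By (3.4), their targets equal $\theta+p^{-1/2}(\varkappa\gamma+o(1))$. Fix an integer $l$ and put $\gamma_j=j\gamma_0/l$ for $1\le j\le l$. For large $p$, the events
$$\big\{|\sqrt p(\hat\theta-\theta)-\varkappa\gamma_j|\le2p^c\big\}$$
are disjoint. One of them has $\mathbb P_0$-probability at most $1/l$, and hence $\mathbb P_{\gamma_j}$-probability at most $1/l+o(1)$. As $l$ is arbitrary, the theorem follows. ∎

### 4.3 Proof of Theorem 2.2

It suffices to prove the bound along a further subsequence of any subsequence. We may thus assume that $d$ and $V$ converge. Denote the limit of $V$ by $V_0$.

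*Step 1: a discrete profile.* Fix a small $\delta$. Round the eigenvalues to a grid of mesh $\delta$. Along a subsequence, the set $\mathcal S$ of occupied grid points is fixed. Redistribute the $\lfloor\delta p\rfloor$ eigenvalues of least weight evenly over $\mathcal S$. Pass to a subsequence on which the profile converges.

In Steps 2 and 3, the symbols $\nu,f,F,\phi,V$ refer to this limit. Every point of $\mathcal S$ has positive $\nu$-mass. Also $\Lambda_\nu(0)<1$ and $V=V_0+O(\delta)$.

*Step 2: the ideal direction.* Define
$$\Phi(w)=\frac{\phi(w)-\phi(0)}w=(1-f(w))^2-d\int\frac{\nu(ds)}{s(s-w)},$$
$$F_*(w)=\frac{\{w(1-f(w))+d\}F(w)-dF(0)}{w\,\Phi(w)}.\tag{4.2}$$
The singularity at zero is removable. It holds $F_*(0)=V$ and $F_*(\infty)=0$.

We claim that $\Phi$ has no zeros on $\{\Lambda_\nu\le1\}$. At a finite point of this set, $1-k_1(w)\ge\sqrt{d\,k_0(w)}$ and $k_1(w)<1$. The first inequality is strict at $w=0$. The Cauchy–Schwarz inequality gives $|f(w)|\le\sqrt{k_1(w)k_1(0)}$. Hence
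$$|1-f(w)|^2\ge(1-k_1(w))(1-k_1(0))>d\sqrt{k_0(w)k_0(0)}\ge d\,\Big|\int\frac{\nu(ds)}{s(s-w)}\Big| .$$
Also $\Phi(\infty)=1$. This proves the claim.

By compactness in the Riemann sphere, there is $\delta_2>0$ such that $\Phi$ has no zeros on
$$\mathcal K=\{\Lambda_\nu\le1+2\delta_2\}.$$
This set contains $0$ and $\infty$ and avoids $\mathcal S$. So $F_*$ is holomorphic in a neighborhood of $\mathcal K$.

*Step 3: rational approximation.* Outside $\mathcal S$, the function $\Lambda_\nu$ is subharmonic. Indeed, its first term is the squared norm of a holomorphic vector, and its second term is the norm of one. By the maximum principle, every component of the complement of $\mathcal K$ contains a point of $\mathcal S$.

Runge's theorem now shows that $F_*$ is a uniform limit on $\mathcal K$ of rational functions with poles in $\mathcal S$. Subtract their values at infinity, symmetrize under conjugation, and split multiple poles into nearby simple real poles. For any $\delta'>0$, this gives a function $R$ as in Section 4.1 with $|R-F_*|\le\delta'$ on $\mathcal K$. Its poles lie outside $\mathcal K$ and within $\delta$ of $\mathcal S$.

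Plant $R$ with total weight $\delta''\le\delta$. Use the index $p$ for the objects built from $\alpha B'$, including $F_{*,p}$ from (4.2). If $\delta''$ is small enough, then (4.1) gives, for large $p$,
$$|F_{*,p}-F_*|\le\delta',\qquad|F_h-F_{*,p}|\le3\delta'\qquad\text{on }\mathcal K .$$
If $w_p\to w$, then $\liminf\Lambda_{\nu_p}(w_p)\ge\Lambda_\nu(w)$. Hence $\{\Lambda_{\nu_p}\le1\}\subset\{\Lambda_\nu\le1+\delta_2\}$ for large $p$. The latter set is compact in the interior of $\mathcal K$.

It follows that Proposition 3.2 applies with a bounded $N$. Moreover, Cauchy's estimate and conjugation symmetry give $|\operatorname{Im}(F_h-F_{*,p})(w)|\le C_\delta\,\delta'|\operatorname{Im}w|$ on that set. Here $C_\delta$ does not depend on $\delta'$. By (3.6),
$$\Gamma^{1/2}(F_h)\le\Gamma^{1/2}(F_{*,p})+C_\delta\,\delta'.\tag{4.3}$$

*Step 4: information in the ideal direction.* Let $\lambda_*=\phi(0)$, and fix a small $\delta_0>0$. Recall that $\zeta=t+i\eta$.

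First suppose that $|t^2-\lambda_*|<\delta_0$. By Lemma 3.1, $w\Phi_p(w)=\zeta^2-\phi_p(0)+O(\eta)$. Since $\Phi_p$ is bounded away from zero on $\mathcal K$, the point $w$ is close to zero. There $\operatorname{Re}\phi_p'$ is bounded below by a positive constant, so $\operatorname{Im}w=O(\eta)$. Thus $\operatorname{Im}F_{*,p}(w)=O(\eta)$.

Now suppose that $|t^2-\lambda_*|\ge\delta_0$. Part 4 of Lemma 3.1 and the bound $|F_p(w)|\le C/\eta$ give
$$F_{*,p}(w)=\frac{\zeta S-d_pF_p(0)}{\zeta^2-\phi_p(0)}+O(\eta).$$
Therefore
$$\operatorname{Im}F_{*,p}(w)=\frac{t\,\operatorname{Im}S}{t^2-\phi_p(0)}+O(\eta+\eta|S|).$$

It holds $\operatorname{Im}S\ge c\eta$, and $\eta|S|^2\le\operatorname{Im}S$ by (3.5). So all the remainders contribute $O(\eta^{1/2})$ to $\Gamma^{1/2}$. With the bounded Lipschitz function $\chi(t)=t^2/(|t^2-\lambda_*|\vee\delta_0)^2$, we obtain
$$\Gamma(F_{*,p})\le\frac1\pi\int_{-L}^L\chi(t)\operatorname{Im}S\,dt+o(1)\le\mathbb E\,\bar e^\top\chi(H)\bar e+o(1).$$
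The variable $\bar e^\top\chi(H)\bar e$ is bounded and does not exceed $e^\top T^\top T(T^\top T-\lambda_*)^{-2}e$. By Lemma B.1, the latter equals $F_{*,p}(0)+o_{\mathbb P}(1)$. Hence $\Gamma(F_{*,p})\le V+\delta'+o(1)$.

*Step 5: conclusion.* By (4.3), Proposition 3.2 applies with a constant $\mathcal I=V+C'_\delta\delta'$. Its error tends to zero for each fixed $\gamma_0$. All components of $\mathbb P_\gamma$ lie in $\mathcal U_\epsilon$ if $\delta$ is small. By (3.2) and (3.4), they satisfy
$$\mathbb V^{-1/2}(a^\top x'-\theta)=\gamma R(0)V_0^{-1/2}+o(1).$$
The limiting minimax risk is therefore at least that of estimating $\gamma R(0)V_0^{-1/2}$ from one observation $\mathcal N(\gamma,\mathcal I^{-1})$ with $|\gamma|\le\gamma_0$. As $\gamma_0\to\infty$, this risk tends to
$$\mathbb E\,\ell\big(\xi R(0)/\sqrt{V_0\mathcal I}\big).$$
Recall that $|R(0)-V|\le\delta'$. Let $\delta'\to0$ and then $\delta\to0$. ∎

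## A Resolvent bounds

*Proof of Lemma 3.1.* Note that $\beta/\eta\le p^{-1/4}$.

*Parts 1 and 2.* The function $u^\top Gu'$ is Lipschitz in $W$ with constant $\eta^{-2}p^{-1/2}$. By the Poincaré inequality, its variance is at most $C\eta^{-4}/p$. The same bound follows for $\hat g_j=p^{-1}\operatorname{tr}G_{jj}$.

Let $G^\circ$ be the part of $G$ formed by its off-diagonal blocks. Gaussian integration by parts in $(H-\zeta)G=I$ gives
$$M^{-1}\mathbb EG-I=\mathbb E\big[\operatorname{diag}\big((\hat g_2-g_2)I,(\hat g_1-g_1)I\big)G\big]+p^{-1}\mathbb E[G^\circ G].$$
The right side has norm at most $C\eta^{-3}p^{-1/2}$. Thus $\|\mathbb EG-M\|\le C\beta$, which proves part 1. Part 2 follows from $\mathbb E\operatorname{Im}G\ge c\eta I$ and $\int\operatorname{Im}G\,dt=\pi I$.

*Part 3.* This is a rectangular version of an inequality of Biane (1997). Put $\sigma_j=p^{-1}\|M_{jj}\|_{\rm Fr}^2$. Then
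$$\sigma_1=|\omega_2|^2k_0+d/|\omega_1|^2,\qquad\sigma_2=|\omega_1|^2k_0,\qquad p^{-1}\|M_{12}\|_{\rm Fr}^2=k_1 .$$
Take the block traces in (3.5) and use $C\beta\le\eta$. This gives
$$b_1\ge b_1k_1+b_2\sigma_2,\qquad b_2\ge b_1\sigma_1+b_2k_1 .$$
Hence $1-k_1\ge\sqrt{\sigma_1\sigma_2}$, that is, $\Lambda_\nu(w)\le1$.

The matrices $TT^\top$ and $T^\top T$ have the same nonzero eigenvalues, so $g_1=g_2-d/\zeta$. Thus $b_2\ge b_1$, which implies $\sigma_2\le1$. Also $|g_j|\le C\sqrt{\sigma_j}+C\beta$ and $\sigma_1\le C/\eta^2$. Therefore $g_2$, $\zeta g_1$ and $g_1g_2$ are bounded, and so is $w=(\zeta+g_1)(\zeta+g_2)$. Finally, $b_1|\omega_2|^2\le Cb_1(1+\sigma_1)\le Cb_2$.

*Part 4.* Part 1 gives $g_2=\omega_1f(w)+O(\beta)$, that is, $\zeta=\omega_1(1-f)+O(\beta)$. Multiply by $\omega_2=O(1/\eta)$ and use $\zeta\omega_1=\zeta\omega_2+d$. This yields the first relation. Multiplying that relation by $1-f$ yields the second, because $|f|^2\le k_0\le Ck_1\le C$. ∎

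## B Total least squares

**Lemma B.1.** *Let $T=B+p^{-1/2}W$, with the spectrum of $\Sigma$ in $[c,C]$. Suppose that $d,\nu,\nu_e$ converge, and let $f,F,\phi,V$ refer to the limits. Assume $\Lambda_\nu(0)<1$ and put $\lambda_*=\phi(0)$. Then there is $w_0>0$ such that $f<1$ and $\phi'>0$ on $(-\infty,w_0]$, and*
$$\lambda_{\min}(T^\top T)\ge\phi(w_0)-o_{\mathbb P}(1).$$
*For $\lambda=\phi(w)$ with $w<w_0$, the following limits hold in probability, locally uniformly and together with derivatives:*
$$\lambda+\lambda p^{-1}\operatorname{tr}(T^\top T-\lambda)^{-1}\to w(1-f)+d,\qquad
\lambda\,e^\top(T^\top T-\lambda)^{-1}e\to\{w(1-f)+d\}F(w).$$
*In particular, $e^\top T^\top T(T^\top T-\lambda_*)^{-2}e\to V$.*

*Proof.* For $w\le0$, it holds $f(w)\le f(0)<1$ and
$$\phi'(w)=(1-f)^2-2w(1-f)f'-d\,f'\ge(1-f(0))^2-d\,f'(0)>0 .$$
This gives $w_0\in(0,c)$.

Let $\xi_1\in\mathbb R^q$ and $\xi_2\in\mathbb R^p$ have independent $\mathcal N(0,1/p)$ entries. Gordon's (1985) inequality, in the form of Thrampoulidis, Oymak and Hassibi (2015), states that
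$$\mathbb P\Big(\min_{\|u\|=1}\|Tu\|<s\Big)\le2\,\mathbb P\Big(\min_{\|u\|=1}\big\{\|Bu+\xi_1\|+\xi_2^\top u\big\}\le s\Big).$$
Write $f=f(w_0)$. For a unit vector $u$ and a real $b$, minimizing a quadratic form over $\mathbb R^p$ gives
$$\|Bu+\xi_1\|^2-w_0+2b\,\xi_2^\top u\ \ge\ \|\xi_1\|^2-\big\|(\Sigma-w_0)^{-1/2}(B^\top\xi_1+b\xi_2)\big\|^2 .$$
The right side equals $d-(w_0+b^2)f+(1+b^2)\,o_{\mathbb P}(1)$. With $b=-\xi_2^\top u/f$, we get, uniformly in $u$,
$$\|Bu+\xi_1\|^2\ge d+w_0(1-f)+\frac{(\xi_2^\top u)^2}f-o_{\mathbb P}(1)\ge\big(\sqrt{\phi(w_0)}+|\xi_2^\top u|\big)^2-o_{\mathbb P}(1).$$
The last step is the Cauchy–Schwarz inequality with weights $1-f$ and $f$. This proves the eigenvalue bound.

Now take $\zeta=i\eta$ with a fixed $\eta\le1$ in Lemma 3.1. Then $w<0$, and part 4 shows that $w\to\phi^{-1}(-\eta^2)$. Parts 1 and 4 give both limits for $\lambda\in[-1,0)$. The eigenvalue bound and Vitali's theorem, applied along almost surely convergent subsequences, extend them to $\lambda<\phi(w_0)$. The derivative of the second limit at $\lambda_*$ equals (3.1). ∎

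*Proof of Theorem 2.1.* The order of $\mathbb V$ follows from (3.1) and (3.2). Pass to a subsequence as in Lemma B.1. In the basis $[O,v]$, the matrix $p^{-1/2}\mathbb X$ equals $[T,p^{-1/2}\varepsilon]$, with $\varepsilon$ independent of $T$. Define
$$\Delta(\lambda)=p^{-1/2}(T^\top T-\lambda)^{-1}T^\top\varepsilon,\qquad
\Psi(\lambda)=p^{-1}\|\varepsilon\|^2-\lambda-p^{-1/2}\varepsilon^\top T\Delta(\lambda).$$
Below the spectrum of $T^\top T$, the function $\Psi$ is strictly decreasing. Its root $\tilde\lambda$ there is the smallest eigenvalue of $p^{-1}\mathbb X^\top\mathbb X$, with eigenvector $v-O\Delta(\tilde\lambda)$. Concentration of quadratic forms and Lemma B.1 give $\Psi(\phi(w))\to-w(1-f(w))$. Hence $\tilde\lambda\to\lambda_*$.

Fix a unit vector $u$. Given $T$, the function $\sqrt p\,u^\top\Delta(\lambda)$ is Gaussian and analytic. With probability tending to one, its variance is bounded on a complex disc around $\lambda_*$. By Cauchy's formula,
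$$\sqrt p\,u^\top\Delta(\tilde\lambda)=\sqrt p\,u^\top\Delta(\lambda_*)+o_{\mathbb P}(1)=O_{\mathbb P}(1).$$
In particular, the last coordinate of $O\Delta(\tilde\lambda)$ tends to zero. Now (3.3) yields
$$\sqrt p(\tilde\theta-\theta)=\varkappa\,e^\top(T^\top T-\lambda_*)^{-1}T^\top\varepsilon+o_{\mathbb P}(1).$$
Given $T$, the main term is centered Gaussian with variance $\varkappa^2V+o_{\mathbb P}(1)$. Together with (3.2), this proves asymptotic normality.

It remains to study $\tilde{\mathbb V}$. By interlacing, the values $\lambda_j/p$ for $j\le p$ stay away from $\lambda_*$, and
$$\sum_{j\le p}\chi_j=p^{-1}\operatorname{tr}\big[T^\top T(T^\top T-\lambda_*)^{-2}\big]+o_{\mathbb P}(1)=\|\Delta(\tilde\lambda)\|^2+o_{\mathbb P}(1).$$
Also $1+\|\tilde x\|^2=(1+\|\Delta(\tilde\lambda)\|^2)(1+\|x\|^2)+o_{\mathbb P}(1)$. So the first factor of $\tilde{\mathbb V}$ equals $1+\|x\|^2+o_{\mathbb P}(1)$.

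For $\lambda<0$, block inversion gives
$$(Oe)^\top(p^{-1}\mathbb X^\top\mathbb X-\lambda)^{-1}Oe=e^\top(T^\top T-\lambda)^{-1}e+\frac{(e^\top\Delta(\lambda))^2}{\Psi(\lambda)} .$$
The last term is $O_{\mathbb P}(1/p)$, because $\Psi(\lambda)\ge|\lambda|$. The two spectral measures therefore have the same weak limit. Integrate a bounded continuous function that vanishes near $\lambda_*$ and equals $s/(s-\lambda_*)^2$ on a neighborhood of $[\phi(w_0),\infty)$. Since $(a,\tilde\theta)=\|Ja\|Oe+o_{\mathbb P}(1)$, the second factor of $\tilde{\mathbb V}$ equals $p^{-1}(\|Ja\|^2V+o_{\mathbb P}(1))$. By (3.2), $\tilde{\mathbb V}/\mathbb V\to1$. ∎
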